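# THE MAXIMAL ANGLE BETWEEN SUMS OF POSITIVE SEMIDEFINITE AND NONNEGATIVE MATRICES, WITH RESULTS ON COPOSITIVE MATRICES OF ORDERS 4 AND 5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\gamma_n$ be the maximal angle between an $n\times n$ positive semidefinite matrix and an $n\times n$ symmetric nonnegative matrix. Q. Zhang proved that $\gamma_5=\arccos\big(-\frac{1+1/\sqrt5}{2}\big)$. It is shown here that the same bound holds when either one of the two $5\times5$ matrices is replaced by an arbitrary copositive matrix. It also holds when both are replaced by sums of a positive semidefinite and a nonnegative matrix. In all three cases the extremal pair is unique up to scaling, permutation and order. The statement about sums holds, with $\gamma_n$, in every order $n\ge2$, which answers a question of Goldberg and Shaked-Monderer. As a consequence, the maximal angle between two $4\times4$ copositive matrices is $\frac{3\pi}{4}$.

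**Key words.** Maximal angle, Copositive matrices, Positive semidefinite matrices, Nonnegative matrices.

**AMS subject classifications.** 15B48, 52A40, 90C30.

## 1. Introduction

A real symmetric matrix $A$ is copositive if $x^TAx\ge0$ for all $x\ge0$. The cone $\mathcal C_n$ of copositive matrices of order $n$ contains the positive semidefinite cone $\mathcal P_n$ and the cone $\mathcal N_n$ of symmetric nonnegative matrices. Hiriart-Urruty and Seeger [8] asked for the largest angle $\theta_{\max}(\mathcal C_n)$ between two of its members. They obtained the value $\frac{3\pi}4$ for $n=2$ and conjectured that it does not depend on $n$. Gourion [7] confirmed this value for $n=3$.

Goldberg and Shaked-Monderer [6] approached the problem through the maximal angle $\gamma_n$ between $\mathcal P_n$ and $\mathcal N_n$, which satisfies
$$\gamma_n\le\theta_{\max}(\mathcal P_n+\mathcal N_n)\le\theta_{\max}(\mathcal C_n).$$
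They showed that $\gamma_n=\frac{3\pi}4$ for $2\le n\le4$, that $\gamma_n>\frac{3\pi}4$ for $n\ge5$, and that $\gamma_n\to\pi$. In Section 6 of [6] they asked whether the first inequality above is always an equality.

Q. Zhang [12] then proved that $\gamma_5$ is attained by the adjacency matrix of the 5-cycle. The proof combines Spector's description [11] of the spectra of trace zero matrices in $\mathcal N_5$ with a signomial program. The maximal angles in $\mathcal P_n+\mathcal N_n$ and in $\mathcal C_n$ are listed as open at the end of [12]. Numerical lower bounds for further values of $\gamma_n$ appear in [1, 2].

In this paper we strengthen the theorem of [12] by enlarging the cones. We prove that
$$\theta_{\max}(\mathcal P_n+\mathcal N_n)=\gamma_n\qquad\text{for every } n\ge2,\tag{1.1}$$
which answers the question from [6]. It follows that $\theta_{\max}(\mathcal C_4)=\frac{3\pi}4$. To our knowledge, this was the only order in which the conjecture of [8] was undecided.

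In order 5 the cone $\mathcal C_5$ is strictly larger than $\mathcal P_5+\mathcal N_5$. Here we prove in addition that
$$\angle(\mathcal P_5,\mathcal C_5)=\angle(\mathcal C_5,\mathcal N_5)=\gamma_5,\tag{1.2}$$
where $\angle$ denotes the maximal angle between two cones. We also find all extremal pairs in (1.2), and in (1.1) for $n=5$. The proofs use neither Spector's theorem nor the optimization in [12]. We do not determine $\theta_{\max}(\mathcal C_5)$ itself.

Section 2 fixes notation and collects the known results that we need. Section 3 derives (1.1) from an identity valid in any inner product space. Sections 4 and 5 prove the two parts of (1.2), and Section 6 describes what remains open.

## 2. Preliminaries

In a real inner product space, the angle between nonzero vectors $u,v$ is $\angle(u,v)=\arccos\frac{\langle u,v\rangle}{\|u\|\|v\|}$. All cones below are convex and contain $0$ and a nonzero vector. For cones $K$ and $L$, let $\angle(K,L)$ be the supremum of $\angle(u,v)$ over nonzero $u\in K$ and $v\in L$. We define $\angle(u,L)$ in the same way and put $\theta_{\max}(K)=\angle(K,K)$.

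Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\gamma_n=\angle(\mathcal P_n,\mathcal N_n)$. Inequalities between matrices are entrywise.

A symmetric matrix $A$ can be written uniquely as $Q-P$ with $P,Q\in\mathcal P_n$ and $PQ=0$. We call $P$ the *negative definite part* of $A$. The entrywise maximum of $-A$ and $0$ is the *negative part* of $A$.

**PROPOSITION 2.1** (Section 2 in [6]). *Let $A$ be a symmetric matrix. Let $K=\mathcal P_n$ and let $X$ be the negative definite part of $A$, or let $K=\mathcal N_n$ and let $X$ be the negative part of $A$. If $A\notin K$, then $\cos\angle(A,K)=-\|X\|/\|A\|$, and this angle is attained only by the positive multiples of $X$.*

Throughout the paper,
$$c=\frac{1+1/\sqrt5}{2}\approx0.7236,\qquad \kappa=\frac{1-c^2}{c^2}=\frac{13-5\sqrt5}{2}\approx0.9098 .$$

**THEOREM 2.2** ([6, 12]). *We have $\gamma_n=\frac{3\pi}4$ for $2\le n\le4$, and $\frac{3\pi}4<\gamma_n<\pi$ for $n\ge5$. Moreover, $\gamma_5=\arccos(-c)$.*

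**THEOREM 2.3** (Diananda [3]). *For $n\le4$, $\mathcal C_n=\mathcal P_n+\mathcal N_n$.*

In order 5 we read indices modulo 5. For $\theta\in\mathbb R^5$, let $S(\theta)$ be the symmetric matrix with entries
$$s_{ii}=1,\qquad s_{i,i+1}=-\cos\theta_i,\qquad s_{i,i+2}=\cos(\theta_i+\theta_{i+1}).$$
The matrix $S(0)$ is the Horn matrix. It is copositive and does not belong to $\mathcal P_5+\mathcal N_5$ (see [3, 8]).

**THEOREM 2.4** (Theorem 5.6 in [4]). *Let $A\in\mathcal C_5$ have unit diagonal. Suppose that no symmetric pair of off-diagonal entries of $A$ can be decreased without losing copositivity. Then either $A\in\mathcal P_5$, or a simultaneous permutation of rows and columns turns $A$ into $S(\theta)$ with $\theta\ge0$ and $\sum_i\theta_i<\pi$.*

We use this theorem in the following form, which is also due to [4].

**COROLLARY 2.5.** *Let $A\in\mathcal C_5\setminus(\mathcal P_5+\mathcal N_5)$. Then $A$ has a positive diagonal and, after a simultaneous permutation of rows and columns,*
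$$A\ge DS(\theta)D,\qquad D=\operatorname{diag}(\sqrt{a_{11}},\dots,\sqrt{a_{55}}),\qquad \theta\ge0,\qquad \sum_i\theta_i<\pi .$$

*Proof.* If $a_{ii}=0$, then row $i$ is nonnegative. Theorem 2.3, applied to the other four indices, would then give $A\in\mathcal P_5+\mathcal N_5$. So $D$ is invertible.

Decrease the off-diagonal pairs of $D^{-1}AD^{-1}$ one after another, each as far as copositivity allows. The resulting matrix satisfies the hypothesis of Theorem 2.4. It is not positive semidefinite, because $A\notin\mathcal P_5+\mathcal N_5$. $\square$

**LEMMA 2.6.** *Let $\theta\ge0$ and $\sigma=\sum_i\theta_i\le\pi$. Fix $k$, and let $\theta'$ be obtained from $\theta$ by adding $\pi-\sigma$ to $\theta_k$. Then $S(\theta')\in\mathcal P_5$. Its entries in positions $(k,k+1)$ and $(k+1,k)$ equal $\cos(\sigma-\theta_k)$, and each of its other entries is at most the corresponding entry of $S(\theta)$.*

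*Proof.* Take five unit vectors in the plane such that vector $i+1$ is obtained from vector $i$ by a rotation through $\pi+\theta_i'$. This is consistent, since the five rotations add up to $6\pi$. The Gram matrix of these vectors is $S(\theta')$. The other claims follow from $\theta'_k=\pi-(\sigma-\theta_k)$ and the fact that the cosine decreases on $[0,\pi]$. $\square$

**EXAMPLE 2.7** (see [6]). Let $N_*$ be the adjacency matrix of the cycle $1,2,3,4,5$. Its eigenvalues are
$$2,\quad \frac{\sqrt5-1}2,\quad\frac{\sqrt5-1}2,\quad-\frac{\sqrt5+1}2,\quad-\frac{\sqrt5+1}2 .\tag{2.1}$$
Its negative definite part is a multiple of $P_*=S(\frac\pi5,\dots,\frac\pi5)$, and $\angle(P_*,N_*)=\arccos(-c)$.

We say that two matrices form a *pentagonal pair* if they are, in some order, positive multiples of $\Pi^TP_*\Pi$ and $\Pi^TN_*\Pi$ for one permutation matrix $\Pi$.

## 3. The maximal angle in $\mathcal P_n+\mathcal N_n$

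Call a cone *acute* if any two of its elements have a nonnegative inner product. Both $\mathcal P_n$ and $\mathcal N_n$ are acute, and this is the property behind (1.1).

**THEOREM 3.1.** *Let $K$ and $L$ be acute cones in a real inner product space, and suppose that $\gamma=\angle(K,L)$ satisfies $\frac\pi2<\gamma<\pi$. Then*
$$\theta_{\max}(K+L)=\gamma .$$
*Moreover, let $u_1+v_1$ and $u_2+v_2$ be unit vectors with $u_i\in K$ and $v_i\in L$. They form the angle $\gamma$ if and only if both of the following hold:*

1. *$\langle u_1,u_2\rangle=\langle v_1,v_2\rangle=0$.*
2. *Each of the pairs $(u_1,v_2)$, $(u_2,v_1)$ and $(u_1+u_2,v_1+v_2)$ is either $(0,0)$ or a pair of vectors of equal norm forming the angle $\gamma$.*

*Proof.* Put $t=-\cos\gamma\in(0,1)$ and
$$\Psi(u,v)=t\big(\|u\|^2+\|v\|^2\big)+2\langle u,v\rangle
=t\big(\|u\|-\|v\|\big)^2+2\big(\langle u,v\rangle+t\|u\|\|v\|\big).$$
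The second expression shows that $\Psi\ge0$ on $K\times L$. It also shows that the zeros of $\Psi$ on $K\times L$ are $(0,0)$ and the pairs of equal norm forming the angle $\gamma$.

We claim that
$$\begin{aligned}\Psi(u_1+v_1,u_2+v_2)={}&t\,\Psi(u_1+u_2,v_1+v_2)+(1-t)\big[\Psi(u_1,v_2)+\Psi(u_2,v_1)\big]\\&+2(1-t^2)\big[\langle u_1,u_2\rangle+\langle v_1,v_2\rangle\big].\end{aligned}\tag{3.1}$$
Indeed, expanding both sides gives the following coefficients.

| Term | Left side | Right side |
|---|---|---|
| $\langle u_i,u_i\rangle$, $\langle v_i,v_i\rangle$ | $t$ | $t^2+(1-t)t$ |
| $\langle u_1,v_1\rangle$, $\langle u_2,v_2\rangle$ | $2t$ | $2t$ |
| $\langle u_1,v_2\rangle$, $\langle u_2,v_1\rangle$ | $2$ | $2t+2(1-t)$ |
| $\langle u_1,u_2\rangle$, $\langle v_1,v_2\rangle$ | $2$ | $2t^2+2(1-t^2)$ |

Every term on the right of (3.1) is nonnegative. If $a=u_1+v_1$ and $b=u_2+v_2$ are unit vectors, the left side equals $2(t+\langle a,b\rangle)$. Hence $\angle(a,b)\le\gamma$, with equality exactly when every term on the right vanishes. This gives conditions 1 and 2. Finally, $\theta_{\max}(K+L)\ge\gamma$ because $K+L$ contains both $K$ and $L$. $\square$

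**THEOREM 3.2.** *For every $n\ge2$, $\theta_{\max}(\mathcal P_n+\mathcal N_n)=\gamma_n$.*

*Proof.* By Theorem 2.2, we may apply Theorem 3.1 with $K=\mathcal P_n$ and $L=\mathcal N_n$. $\square$

**COROLLARY 3.3.** *Let $n\ge2$. Then $\theta_{\max}(\mathcal C_n)=\frac{3\pi}4$ if and only if $n\le4$.*

*Proof.* For $n\le4$, combine Theorems 2.2, 2.3 and 3.2. For $n\ge5$ we have $\theta_{\max}(\mathcal C_n)\ge\gamma_n>\frac{3\pi}4$, as was shown in [6]. $\square$

**EXAMPLE 3.4.** An extremal pair need not consist of a positive semidefinite matrix and a nonnegative matrix. Let
$$P=\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad N=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix}$$
be the extremal pair of order 2 found in [8]. The matrices $P\oplus N$ and $N\oplus P$ form the angle $\frac{3\pi}4=\theta_{\max}(\mathcal C_4)$, although neither lies in $\mathcal P_4\cup\mathcal N_4$. Theorem 5.2 will show that $\mathcal P_5+\mathcal N_5$ has no extremal pair of this kind.

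## 4. The maximal angle between $\mathcal P_5$ and $\mathcal C_5$

By Proposition 2.1, $\angle(B,\mathcal P_5)$ depends only on the eigenvalues of $B$. For nonnegative $B$, the inequality $\operatorname{Tr}B^3\ge0$ is the decisive constraint in [12]. It is also used for adjacency matrices in [9, 13].

We first show that this inequality and $\operatorname{Tr}B\ge0$ give the sharp bound without any further information. We then show that it remains valid on all of $\mathcal C_5$.

**LEMMA 4.1.** *Let $\lambda_1,\dots,\lambda_5$ be real numbers, not all zero, with $\sum\lambda_i\ge0$ and $\sum\lambda_i^3\ge0$. Let $s^+$ and $s^-$ be the sums of the squares of the positive and of the negative $\lambda_i$. Then $\kappa s^-\le s^+$. Equality holds only if the $\lambda_i$ are, in some order, a positive multiple of the list (2.1).*

*Proof.* Denote the positive numbers by $y_i$ and the absolute values of the negative ones by $a_j$. There is at least one $y_i$, so we may normalize $\sum y_i=1$. With $T=\sum y_i^3$, the hypotheses read $\sum a_j\le1$ and $\sum a_j^3\le T$. We distinguish three cases.

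*Case 1: at most one number is negative.* Then $s^-\le T^{2/3}\le s^+$, so $\kappa s^-<s^+$.

*Case 2: at most two numbers are positive.* Then $T=(3s^+-1)/2$. The Cauchy–Schwarz inequality and $(3s^+-2)^2\ge0$ give
$$(s^-)^2\le\sum a_j\sum a_j^3\le\frac{3s^+-1}2\le\frac98(s^+)^2 .$$
Since $9\kappa^2<8$, we again have $\kappa s^-<s^+$.

*Case 3: three numbers are positive and two are negative.* Put
$$g(r)=(1-2r)^2+2r^2,\qquad h(r)=(1-2r)^3+2r^3 .$$
The function $g$ decreases from $1$ to $\frac13$ on $[0,\frac13]$, so $s^+=g(r)$ for a unique $r\in(0,\frac13]$.

The triples $(y_1,y_2,y_3)$ and $(1-2r,r,r)$ have the same sum and the same sum of squares. By Newton's identities,
$$(x-y_1)(x-y_2)(x-y_3)-(x-r)^2(x-1+2r)=\frac{h(r)-T}3\qquad\text{for all }x.$$
Take $x=\min_i y_i$, which satisfies $x\le\frac13\le1-2r$. We obtain $T\le h(r)$. If equality holds, the two cubics coincide, and so do the two triples up to order.

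Let $r_0=(3-\sqrt5)/4$. Dividing (2.1) by $1+\sqrt5$ gives the list $1-2r_0,\ r_0,\ r_0,\ -\frac12,\ -\frac12$, and
$$g(r_0)=\frac\kappa2,\qquad h(r_0)=\frac14 .$$

Suppose first that $r<r_0$. The number $m=a_1+a_2$ lies in $[\sqrt{s^-},1]$, and $a_1^3+a_2^3=m(3s^--m^2)/2$. This expression decreases in $m$ on that interval. Hence $(3s^--1)/2\le T\le h(r)$, and
$$\frac{s^-}{s^+}\le\frac{2h(r)+1}{3g(r)}=1+\frac{2r^2(1-2r)}{g(r)} .$$
On $(0,\frac13)$ the numerator of the last fraction strictly increases and its denominator decreases. The bound equals $1/\kappa$ at $r_0$, so $\kappa s^-<s^+$.

Suppose next that $r\ge r_0$. The power mean inequality gives $(s^-)^3\le2(a_1^3+a_2^3)^2\le2h(r)^2$. For $0<r<\frac13$ we have $h\le(1-2r)g$, and therefore
$$2h'g-3hg'=-12(1-3r)\big[(1-r)g-h\big]<0 .$$
Thus $h^2/g^3$ is strictly decreasing, and
$$\Big(\frac{s^-}{s^+}\Big)^3\le\frac{2h(r_0)^2}{g(r_0)^3}=\frac1{\kappa^3}.$$
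Equality forces $r=r_0$, $a_1=a_2$ and $a_1^3+a_2^3=T=h(r_0)$. The five numbers are then $1-2r_0,\ r_0,\ r_0,\ -\frac12,\ -\frac12$. $\square$

**LEMMA 4.2.** *Every $B\in\mathcal C_5$ satisfies $\operatorname{Tr}B^3\ge0$.*

*Proof.* If $B=P+N$ with $P\in\mathcal P_5$ and $N\in\mathcal N_5$, then
$$\operatorname{Tr}B^3=\operatorname{Tr}\big(P(P+\tfrac32N)^2\big)+\tfrac34\operatorname{Tr}(PN^2)+\operatorname{Tr}N^3\ge0 .$$

Now let $B\notin\mathcal P_5+\mathcal N_5$. Write $B=\Delta+M-R$, where $\Delta$ is the diagonal part of $B$ and $M,R\in\mathcal N_5$ have zero diagonals and disjoint supports. The product $MR$ also has zero diagonal, so
$$\operatorname{Tr}B^3=\operatorname{Tr}\big(\Delta^3+3\Delta M^2+3\Delta R^2+M^3-3M^2R+3MR^2-R^3\big).$$
We regroup this as
$$\operatorname{Tr}B^3=\operatorname{Tr}\big(\Delta^3+2\Delta R^2+2MR^2\big)+\operatorname{Tr}(RBR)+3\operatorname{Tr}(MBM)-2\operatorname{Tr}M^3 .$$
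The first term is the trace of a nonnegative matrix. The traces $\operatorname{Tr}(RBR)$ and $\operatorname{Tr}(MBM)$ are sums of values $x^TBx$ over the columns $x$ of $R$ and of $M$, and each such value is nonnegative. It therefore suffices to prove
$$3\operatorname{Tr}(MBM)\ge2\operatorname{Tr}M^3.\tag{4.1}$$

By Corollary 2.5 we may assume $B\ge DS(\theta)D$, with $\theta\ge0$ and $\sigma=\sum\theta_i<\pi$. If $b_{k,k+1}\le0$ for all $k$, then the graph of $M$ is contained in the 5-cycle with edges $\{i,i+2\}$. It has no triangle, so $\operatorname{Tr}M^3=0$ and (4.1) holds.

For every $k$ we must have
$$b_{k,k+1}<\sqrt{b_{kk}b_{k+1,k+1}}\,\cos(\sigma-\theta_k).\tag{4.2}$$
Otherwise Lemma 2.6 would give $B\ge DS(\theta')D$ with $S(\theta')\in\mathcal P_5$, and hence $B\in\mathcal P_5+\mathcal N_5$. In particular, $b_{k,k+1}>0$ implies $\sigma-\theta_k<\frac\pi2$.

It remains to treat the case in which some $b_{k,k+1}$ is positive. After a cyclic shift, $b_{51}>0$.

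Suppose that also $b_{j,j+1}>0$ for some $j\in\{1,2,3,4\}$, and consider the partition into $\{1,\dots,j\}$ and $\{j+1,\dots,5\}$. If $i$ and $i+2$ lie in different parts, then exactly one of the indices $i,i+1$ belongs to $\{j,5\}$. Hence $\theta_i+\theta_{i+1}\le\max(\sigma-\theta_j,\sigma-\theta_5)<\frac\pi2$, and $b_{i,i+2}>0$. So all entries of $B$ between the two parts are positive. Applying Theorem 2.3 to the two diagonal blocks, as in [10, Lemma 3.7], gives $B\in\mathcal P_5+\mathcal N_5$, a contradiction.

Thus the edges of the graph of $M$ are among $13$, $35$, $52$, $24$, $41$ and $15$. The only possible triangle is $\{1,3,5\}$. Since $\sigma-\theta_5<\frac\pi2$, both $b_{13}$ and $b_{35}$ are positive, and $\operatorname{Tr}M^3=6b_{13}b_{35}b_{15}$.

The third column of $M$ is $x=(b_{13},0,0,0,b_{35})^T$. By (4.2), $b_{15}\le\sqrt{b_{11}b_{55}}$. Therefore
$$\operatorname{Tr}(MBM)\ge x^TBx=b_{11}b_{13}^2+b_{55}b_{35}^2+2b_{13}b_{35}b_{15}\ge4b_{13}b_{35}b_{15},$$
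which proves (4.1). $\square$

**THEOREM 4.3.** *Let $P\in\mathcal P_5$ and $B\in\mathcal C_5$ be nonzero. Then $\angle(P,B)\le\arccos(-c)$, with equality if and only if $P$ and $B$ form a pentagonal pair.*

*Proof.* If $B\in\mathcal P_5$, the angle is at most $\frac\pi2$, so let $B\notin\mathcal P_5$. We have $\operatorname{Tr}B\ge0$ and, by Lemma 4.2, $\operatorname{Tr}B^3\ge0$. Proposition 2.1 and Lemma 4.1, applied to the eigenvalues of $B$, give
$$\cos\angle(P,B)\ge-\sqrt{\frac{s^-}{s^++s^-}}\ge-\frac1{\sqrt{1+\kappa}}=-c .$$

Suppose that equality holds. After scaling, $B$ has the eigenvalues (2.1), so $\operatorname{Tr}B^k=\operatorname{Tr}N_*^k$ for all $k$. From $\operatorname{Tr}B=0$ we see that $B$ has zero diagonal, and a copositive matrix with zero diagonal is nonnegative.

Since $\operatorname{Tr}B^3=0$ and $\operatorname{Tr}B^5=10$, the graph of $B$ has an odd cycle but no triangle. It is therefore a 5-cycle. If $\beta_1,\dots,\beta_5$ are the entries on its edges, then
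$$2\sum\beta_i^2=\operatorname{Tr}B^2=10,\qquad 10\prod\beta_i=\operatorname{Tr}B^5=10 .$$
The equality case of the arithmetic–geometric mean inequality gives $\beta_i=1$ for all $i$. Hence $B=\Pi^TN_*\Pi$, and by Proposition 2.1 the matrix $P$ is a positive multiple of $\Pi^TP_*\Pi$. The converse is Example 2.7. $\square$

## 5. The maximal angle between $\mathcal C_5$ and $\mathcal N_5$

The angle $\angle(A,\mathcal N_5)$ depends on the entries of $A$ rather than on its eigenvalues, so a different argument is needed. Define
$$f(x)=\begin{cases}x^2,&x\ge0,\\-\kappa x^2,&x<0,\end{cases}\qquad\qquad\Phi(A)=\sum_{i,j=1}^5f(a_{ij}).$$
The function $f$ is continuously differentiable and strictly increasing.

Let $A\ne0$. By Proposition 2.1, $\angle(A,\mathcal N_5)\le\arccos(-c)$ if and only if $\Phi(A)\ge0$, and equality holds if and only if $\Phi(A)=0$. Theorem 4.3 therefore shows that $\Phi\ge0$ on $\mathcal P_5$. It also shows that the only zeros of $\Phi$ on $\mathcal P_5$ are the nonnegative multiples of the matrices $\Pi^TP_*\Pi$.

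The next lemma treats the copositive matrices outside $\mathcal P_5+\mathcal N_5$. Its proof combines the first order conditions of a minimization problem into a cubic form whose coefficients are all negative. The passage to a cubic form was suggested by the result of [5] that $5\times5$ copositive matrices with unit diagonal lie in Parrilo's first cone.

**LEMMA 5.1.** *If $A\in\mathcal C_5\setminus(\mathcal P_5+\mathcal N_5)$, then $\Phi(A)>0$.*

*Proof.* For $w\ge0$ and $D=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_5})$, put
$$F(w,\theta)=\Phi(DS(\theta)D)=\sum_iw_i^2+2\sum_iw_iw_{i+1}f(-\cos\theta_i)+2\sum_iw_iw_{i+2}f\big(\cos(\theta_i+\theta_{i+1})\big).$$
Consider the problem
$$\min F(w,\theta)\quad\text{subject to}\quad w\ge0,\quad\sum_iw_i=1,\quad\theta\ge0,\quad\sum_i\theta_i\le\pi .$$
Its feasible set is compact. Call a feasible point *regular* if all $w_i$ are positive and $\sum\theta_i<\pi$. By Corollary 2.5, the monotonicity of $f$ and homogeneity in $w$, it suffices to show that $F>0$ at every regular point.

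At the other feasible points we have $F\ge0$. Indeed, if $\sum\theta_i=\pi$, then $DS(\theta)D\in\mathcal P_5$. If $w_k=0$, then Lemma 2.6 gives $DS(\theta)D\ge DS(\theta')D$ with $DS(\theta')D\in\mathcal P_5$.

Suppose that $F\le0$ at some regular point. If the minimum is negative, then every minimizer is regular. If the minimum is zero, then the given point is a minimizer. In either case there is a regular minimizer $(w,\theta)$ with $F(w,\theta)\le0$.

For $0\le x\le\pi$, let
$$\mu(x)=-\frac{d}{dx}f(\cos x)=\begin{cases}\sin2x,&0\le x\le\frac\pi2,\\-\kappa\sin2x,&\frac\pi2\le x\le\pi.\end{cases}$$
This function is nonnegative and vanishes only at $0$, $\frac\pi2$ and $\pi$. We claim that, for every $i$,
$$\frac12\frac{\partial F}{\partial\theta_i}=w_iw_{i+1}\,\mu(\pi-\theta_i)-w_{i-1}w_{i+1}\,\mu(\theta_{i-1}+\theta_i)-w_iw_{i+2}\,\mu(\theta_i+\theta_{i+1})=0 .\tag{5.1}$$
If $\theta_i>0$, this is the usual first order condition. If $\theta_i=0$, the derivative is nonnegative by minimality, and it is nonpositive because its first term vanishes. We now distinguish two cases.

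*Case 1: some $\theta_i$ equals $0$ or $\frac\pi2$.* Then (5.1) gives $\mu(\theta_i+\theta_{i+1})=0$. Since $\theta_i+\theta_{i+1}<\pi$, it follows that $\theta_{i+1}\in\{0,\frac\pi2\}$. Repeating the argument shows that all five angles lie in $\{0,\frac\pi2\}$. Up to a cyclic shift, $\theta=0$ or $\theta=(0,0,0,0,\frac\pi2)$.

In both cases $S(\theta)$ is copositive, because $S(0)$ is the Horn matrix, $S(0,0,0,0,\pi)$ is positive semidefinite, and
$$S(0,0,0,0,\tfrac\pi2)=\tfrac12S(0)+\tfrac12S(0,0,0,0,\pi).$$
All entries of $S(\theta)$ lie in $\{-1,0,1\}$, and $s_{12}=-1$. Since $f(1)=1$, $f(0)=0$ and $f(-1)=-\kappa$, we obtain
$$F(w,\theta)\ge w^TS(\theta)w+2(1-\kappa)w_1w_2>0,$$
a contradiction.

*Case 2: no $\theta_i$ equals $0$ or $\frac\pi2$.* Let $\delta=\pi-\sum\theta_i\in(0,\pi)$ and
$$q(x)=\frac{\sin(x+\delta)}{\sin x}=\cos\delta+\sin\delta\cot x,\qquad0<x<\pi-\delta .$$
The function $q$ is positive and decreasing. Multiply (5.1) by $q(\theta_i)w_{i+3}$, sum over $i$, and collect the monomials in $w$. The result is
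$$\sum_iw_iw_{i+1}w_{i+3}\,E_i=0,\tag{5.2}$$
where
$$E_i=q(\theta_i)\mu(\pi-\theta_i)-q(\theta_{i+2})\mu(\theta_{i+1}+\theta_{i+2})-q(\theta_{i+3})\mu(\theta_{i+3}+\theta_{i+4}).$$

We show that every $E_i$ is negative. Fix $i$ and put $x=\theta_i$, $y=\theta_{i+1}+\theta_{i+2}$ and $z=\theta_{i+3}+\theta_{i+4}$. These numbers are positive, and $x+y+z=\pi-\delta$. As $q$ is decreasing,
$$E_i\le q(x)\mu(\pi-x)-q(y)\mu(y)-q(z)\mu(z).$$
Set
$$X=\cos x\,\sin(y+z),\qquad Y=\cos y\,\sin(x+z),\qquad Z=\cos z\,\sin(x+y).$$
Then $q(x)\sin2x=2X$, $q(y)\sin2y=2Y$ and $q(z)\sin2z=2Z$.

If $x<\frac\pi2$ and $y,z\le\frac\pi2$, then $X>0$, and
$$\tfrac12E_i\le\kappa X-Y-Z<X-Y-Z=-2\sin x\cos y\cos z\le0 .$$
If $y>\frac\pi2$, then $x,z<\frac\pi2$ and $Z>0$, so
$$\tfrac12E_i\le\kappa X+\kappa Y-Z<\kappa(X+Y-Z)=2\kappa\cos x\cos y\sin z<0 .$$
The case $z>\frac\pi2$ is symmetric. Finally, if $x>\frac\pi2$, then $y,z<\frac\pi2$, and
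$$\tfrac12E_i\le-X-Y-Z=-2\big(\sin(x+y+z)+\sin x\sin y\sin z\big)<0 .$$
Thus $E_i<0$ for all $i$. Since all $w_i$ are positive, this contradicts (5.2). $\square$

We can now state our result for order 5 in full.

**THEOREM 5.2.** *Let $A$ and $B$ be nonzero $5\times5$ copositive matrices. Suppose that at least one of the following holds:*

1. *One of $A$, $B$ is positive semidefinite.*
2. *One of $A$, $B$ is nonnegative.*
3. *Both $A$ and $B$ belong to $\mathcal P_5+\mathcal N_5$.*

*Then*
$$\angle(A,B)\le\arccos\Big(-\frac{1+1/\sqrt5}2\Big)=\gamma_5,$$
*with equality if and only if $A$ and $B$ form a pentagonal pair.*

*Proof.* Pentagonal pairs attain the bound by Example 2.7. Under hypothesis 1, the statement is Theorem 4.3.

Under hypothesis 2, let $B\in\mathcal N_5$. If $A\notin\mathcal P_5+\mathcal N_5$, then Lemma 5.1 gives $\angle(A,B)<\gamma_5$.

Otherwise write $A=P+N$ with $P\in\mathcal P_5$ and $N\in\mathcal N_5$. Then $\Phi(A)\ge\Phi(P)\ge0$, which gives the bound. If the bound is attained, then $\Phi(A)=0$. Since $f$ is strictly increasing, this forces $N=0$. So $A\in\mathcal P_5$, and Theorem 4.3 applies.

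Under hypothesis 3, the bound is Theorem 3.2. Suppose that it is attained by unit matrices $A=P_1+N_1$ and $B=P_2+N_2$, with $P_i\in\mathcal P_5$ and $N_i\in\mathcal N_5$.

Assume that $N_1$ and $N_2$ are both nonzero. By Theorems 3.1 and 4.3, the pairs $(P_1,N_2)$, $(P_2,N_1)$ and $(P_1+P_2,N_1+N_2)$ are all pentagonal. So each of $N_1$, $N_2$ and $N_1+N_2$ has exactly ten nonzero entries. This is impossible, because $\langle N_1,N_2\rangle=0$ means that $N_1$ and $N_2$ have disjoint supports.

Hence $N_1=0$ or $N_2=0$. Then $A$ or $B$ is positive semidefinite, and Theorem 4.3 completes the proof. $\square$

## 6. Concluding remarks

The maximal angle in $\mathcal P_n+\mathcal N_n$ equals $\gamma_n$ for every $n\ge2$. Any value or bound for one of these quantities is therefore a value or bound for the other. In particular, the value $\frac{3\pi}4$ conjectured in [8] for the copositive cone is correct exactly for $n=2,3,4$. In order 5, the theorem of [12] extends to
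$$\angle(\mathcal P_5,\mathcal C_5)=\angle(\mathcal C_5,\mathcal N_5)=\theta_{\max}(\mathcal P_5+\mathcal N_5)=\arccos\Big(-\frac{1+1/\sqrt5}2\Big),$$
and only pentagonal pairs attain these three angles.

We expect that $\theta_{\max}(\mathcal C_5)=\gamma_5$ as well, but we have not proved it. By Theorem 5.2, in any pair forming a larger angle one matrix would lie outside $\mathcal P_5+\mathcal N_5$, and the other would be neither positive semidefinite nor nonnegative.
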